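# Optimal Stable Matchings beyond Responsive Priorities: Classifying the Tractable Institutional Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Csáji and Sun showed that arbitrary institutional objectives can be optimized over stable matchings when each institution admits students from a single priority list. Institutions with distributional goals often use other admission rules, such as reserves. We determine which rules and objectives can be added to the Csáji–Sun model without losing tractability. Throughout, students have strict preferences and admission rules are consistent choice functions.

For the sum of institutional costs, the problem is polynomial if every added rule is substitutable and size-monotone and its objective satisfies one four-term inequality. It is NP-hard in every other case. For the maximum cost and any finite list of added rule–objective pairs, there are three polynomial cases, and every other case is NP-hard. One of the three allows complementarities.

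We then settle one-to-all diversity optimization for three standard reserve rules with overlapping categories. With hard reserves, the problem is polynomial if no target category crosses a reserve category. Otherwise it is NP-complete to decide whether some stable matching meets all targets. Soft reserves and over-and-above reserves have their own exact boundaries.

## 1 Introduction

A clearinghouse that cares about the composition of its schools has two instruments. It can write its goals into the admission rules, for example by reserving seats (Hafalir et al., 2013; Sönmez and Yenmez, 2022). It can also select, among the stable matchings, one that serves these goals best.

Csáji and Sun (2026) proved that the second instrument is computationally easy under responsive priorities. If each institution $i$ has an efficiently computable cost $g_i$ on its set of students, then both $\sum_i g_i(M(i))$ and $\max_i g_i(M(i))$ can be minimized over stable matchings $M$ in polynomial time. This covers diversity targets under *one-to-all* counting, where a student counts toward all of her categories. Their proof uses the fact that the sets an institution can receive form a short chain, indexed by its cutoff.

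One reserved seat is enough to break this chain. The institution then has two cutoffs, which can move independently. Such rules are common: New York City high school programs use up to six admission queues (Dong et al., 2026). Whether the two instruments can be used together is therefore part of a broader question: **for which admission rules and which objectives can the best stable matching be found efficiently?**

We answer it for markets in which responsive institutions with arbitrary objectives are joined by institutions from a prescribed list.

### 1.1 Our contributions

First, we classify the utilitarian problem for every list of consistent rules and objectives (Theorem 2). Suppose an institution holds a set $B$, and newcomers $a$ and $b$ would displace different students $a'$ and $b'$. The problem is polynomial if all rules are substitutable and size-monotone and, in every such situation,

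$$g(B)+g(B+a+b-a'-b')\le g(B+a-a')+g(B+b-b').$$

Otherwise it is NP-hard. A responsive institution always displaces its worst student, so the tractability result of Csáji and Sun is the case in which the inequality is vacuous. Among rules that fill their capacity whenever possible, only the responsive ones keep every objective tractable, unless P = NP (Corollary 1).

Second, we classify the egalitarian problem for every finite list (Theorem 3). Neither classification contains the other. Some linear objectives have an easy sum and a hard maximum, and some rules with complementarities have an easy maximum and a hard sum.

Third, we obtain explicit criteria for reserves (Theorem 1). For hard, soft and over-and-above reserves, the complexity of one-to-all diversity optimization is determined by how the target categories intersect the reserve categories. The algorithms allow arbitrary capacities and any number of categories.

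| Work | Admission rules | Objectives | Result |
|---|---|---|---|
| Irving et al. (1987) | responsive, one seat | linear | sum polynomial |
| Csáji and Sun (2026) | responsive | arbitrary | sum and maximum polynomial |
| Faenza and Zhang (2023), Karzanov (2024) | substitutable, size-monotone | linear | sum polynomial |
| En and Faenza (2026) | class of all substitutable rules | linear | sum NP-hard |
| **Theorem 1** | three reserve rules | one-to-all violations | dichotomy for both |
| **Theorem 2** | any list | arbitrary | dichotomy for the sum |
| **Theorem 3** | any finite list | arbitrary | dichotomy for the maximum |

*Table 1: Optimization over stable matchings. All rules are consistent.*

### 1.2 Paper Structure

Section 2 discusses earlier work, and Section 3 sets up the model and the basic tools. Section 4 treats diversity targets under reserves. Section 5 proves the general classification, which Section 4 uses and which does not depend on it.

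## 2 Related Work

Irving et al. (1987) solved the minimum-weight stable marriage problem using rotations. Under substitutability and size monotonicity, stable matchings still form a distributive lattice (Alkan, 2002; Fleiner, 2003). Faenza and Zhang (2023) and Karzanov (2024) extended linear optimization to such rules, with an extra assumption on one side that unit-demand students satisfy. En and Faenza (2026) proved that linear optimization is NP-hard for the class of all consistent substitutable rules. Our hardness results apply to each offending rule separately.

For nonlinear objectives under responsive priorities, the closest work is Csáji and Sun (2026). Sheng and Yokoi (2026) use the same chain property to minimize utility gaps. Faenza et al. (2025) characterize when an objective on a given market is representable by a minimum cut, using second differences along rotations. Our inequality is a second-difference condition in the same spirit. It concerns a single institution, independently of the market, and its failure implies NP-hardness.

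We borrow the view of stable matchings as stable states of Boolean networks from Mayr and Subramanian (1992), Subramanian (1994) and Feder (1992, 1995). Their work introduced comparator networks, nonexpansive maps and the median structure of fixed points to the subject, and identified fan-out as the source of hardness for network stability. The form of our classifications follows the Boolean constraint dichotomies of Schaefer (1978) and Cohen et al. (2006). Our task is to identify which constraints an admission rule and its objective can impose within a market.

Dong et al. (2026) study the predictability of admissions. They measure how many decisions one applicant can change and how many different students can be displaced. Both notions appear in our criteria.

Finally, the reserve rules we study come from Hafalir et al. (2013), Dur et al. (2018) and Sönmez and Yenmez (2022). Huang (2010) proved a laminarity dichotomy for a different problem, the existence of stable matchings under binding quotas. In Section 4 stable matchings always exist, and the question is how to select one.

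## 3 Preliminaries

We write $X+a$ and $X-a$ for adding and deleting an element, and $d(X,Y)=|X\triangle Y|$. The set $\operatorname{maj}(X,Y,Z)$ consists of the elements lying in at least two of $X,Y,Z$.

### 3.1 The Matching Model and Stability

A *choice rule* on a finite set $N$ selects a subset $C(X)$ of every $X\subseteq N$ and rejects $R(X)=X\setminus C(X)$. All rules in this paper are *consistent*: $C(X)\subseteq Y\subseteq X$ implies $C(Y)=C(X)$. A rule is *responsive* if it selects the $\min(q,|X|)$ best applicants under a fixed strict priority order.

A market has students $S$, institutions $I$ and acceptable pairs $E\subseteq S\times I$. Each student $s$ strictly ranks her acceptable institutions by $\succ_s$, followed by the option $\varnothing$ of staying unmatched. Each institution $i$ has a choice rule $C_i$ on its set $E(i)$ of acceptable students. A *matching* assigns each student to at most one acceptable institution.

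**Definition 1 (Stable Matching).** A matching $M$ is *stable* if, for every institution $i$,

$$M(i)=C_i\big(\{s\in E(i): i\succeq_s M(s)\}\big).$$

The sets $M(i)$ arising from stable matchings are the *stable sets* of $i$.

By consistency, this says that no institution wants to change its class, alone or with a group of students who prefer it. For responsive rules it is the absence of blocking pairs.

**Definition 2 (Properties of Rules).** A rule is

- *substitutable* if $X\subseteq Y$ implies $R(X)\subseteq R(Y)$;
- *size-monotone* if $X\subseteq Y$ implies $|C(X)|\le |C(Y)|$;
- *regular* if it is substitutable and size-monotone;
- *nonexpansive* if $d(R(X),R(X+a))\le 1$ for all $X$ and $a$, or equivalently $d(R(X),R(Y))\le d(X,Y)$ for all $X,Y$.

For a substitutable rule and $a\notin X$, we have $d(R(X),R(X+a))=1+|C(X)|-|C(X+a)|$. Hence a rule is regular exactly when it is substitutable and nonexpansive. Regularity also implies consistency: if $C(X)\subseteq Y\subseteq X$, then $C(Y)\supseteq C(X)$ and $|C(Y)|\le|C(X)|$.

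### 3.2 Institutional Objectives

A *type* is a triple $(N,C,g)$, where $C$ is a choice rule on $N$ and $g:2^N\to\mathbb Q$ is a cost function. We write $h(X)=g(C(X))$.

Let $\Gamma$ be a set of types. In a *$\Gamma$-market*, each institution is either responsive with an arbitrary cost function, or a copy of a type in $\Gamma$. A copy may add a constant to its cost. This is irrelevant for sums, and for maxima it gives each institution its own tolerance. Rules and costs are given by polynomial-time oracles.

The utilitarian problem $\mathrm{SUM}(\Gamma)$ asks for a stable matching of a $\Gamma$-market minimizing $\sum_i g_i(M(i))$, or a report that none exists. The egalitarian problem $\mathrm{MAX}(\Gamma)$ uses $\max_i g_i(M(i))$ instead. NP-hardness refers to deciding whether some stable matching has value at most a given bound.

**Definition 3 (Double Swap).** A *double swap* of a regular rule consists of a set $B$ with $C(B)=B$, newcomers $a,b\notin B$ and distinct $a',b'\in B$ such that

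$$C(B+a)=B+a-a',\qquad C(B+b)=B+b-b'.$$

A regular type is *swap-submodular* if every double swap satisfies

$$g(B)+g(B+a+b-a'-b')\le g(B+a-a')+g(B+b-b').\tag{1}$$

In a double swap, $R(B+a+b)=\{a',b'\}$. Indeed, substitutability rejects both students, and size monotonicity allows no further rejection.

**Definition 4 (Compatibility and Closure).** For a nonexpansive rule, sets $X,Y$ are *compatible* if $d(R(X),R(Y))=d(X,Y)$. A nonexpansive type is

- *$\cap$-closed* if $h(X\cap Y)\le\max\{h(X),h(Y)\}$ for all compatible $X,Y$;
- *$\cup$-closed* if $h(X\cup Y)\le\max\{h(X),h(Y)\}$ for all compatible $X,Y$;
- *majority-closed* if $h(\operatorname{maj}(X,Y,Z))\le\max\{h(X),h(Y),h(Z)\}$ for all pairwise compatible $X,Y,Z$.

### 3.3 Structural Results for Stable Matchings

The lemmas in this subsection adapt the fixed-point theory of Feder (1992) and Fleiner (2003) to our notation.

**Lemma 1.** *Let $C$ be nonexpansive.*

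1. *If $X,Y$ are compatible and $X\cap Y\subseteq W\subseteq X\cup Y$, then $W$ is compatible with both, and $R(X)\cap R(Y)\subseteq R(W)\subseteq R(X)\cup R(Y)$.*
2. *If $X,Y,Z$ are pairwise compatible, then $R(\operatorname{maj}(X,Y,Z))=\operatorname{maj}(R(X),R(Y),R(Z))$.*
3. *If $C$ is regular and $X,Y$ are compatible, then $R(X\cap Y)=R(X)\cap R(Y)$ and $R(X\cup Y)=R(X)\cup R(Y)$. Moreover, $|X\setminus Y|=|R(X)\setminus R(Y)|$ and $|C(X)|=|C(Y)|$.*

*Proof.* The equality $d(X,W)+d(W,Y)=d(X,Y)$ holds exactly when $X\cap Y\subseteq W\subseteq X\cup Y$. For such $W$,

$$d(R(X),R(Y))\le d(R(X),R(W))+d(R(W),R(Y))\le d(X,W)+d(W,Y)=d(X,Y).$$

Compatibility forces equality throughout, which gives part 1. The majority is the only set lying between each two of three given sets, so part 2 follows.

The two identities in part 3 follow from part 1 and the monotonicity of $R$. Compatibility of $X$ with $X\cap Y$ then gives $|X\setminus Y|=|R(X)\setminus R(Y)|$. Subtracting the symmetric equality gives $|C(X)|=|C(Y)|$. ∎

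Let $\bar E=E\cup\{(s,\varnothing):s\in S\}$. For $e\in E$, let $e^+\in\bar E$ be the next entry on the same student's list. For $X\subseteq\bar E$, let $X_i$ be its part at $i$, where we identify pairs at $i$ with students. Define

$$F(X)=\{\text{first entries of all lists}\}\cup\{e^+: e\in R_i(X_i)\text{ for some }i\}.$$

Let $\mathcal L$ be the family of fixed points of $F$.

**Lemma 2.** *The map $M\mapsto\{(s,i)\in\bar E:i\succeq_s M(s)\}$ is a bijection from stable matchings to $\mathcal L$. If all rules are nonexpansive, then so is $F$, any two fixed points are compatible at every institution, and $\mathcal L$ is closed under majority. If all rules are regular, then $F$ is also monotone and $\mathcal L$ is closed under $\cap$ and $\cup$.*

*Proof.* The equation $F(X)=X$ says that each student's entries in $X$ form a nonempty initial segment of her list, in which exactly the entries before the last are rejected. This is Definition 1 for the matching formed by the last entries.

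For nonexpansive rules,

$$d(F(X),F(Y))=\sum_i d(R_i(X_i),R_i(Y_i))\le\sum_i d(X_i,Y_i)\le d(X,Y).$$

For fixed points the two ends agree, so $X_i$ and $Y_i$ are compatible for every $i$. The closure properties follow from Lemma 1, and monotonicity follows from substitutability. ∎

We use three known results.

**Fact 1 (Feder, 1992, 1995).** *Given an oracle for a map $F:2^U\to2^U$ that is nonexpansive with respect to $d$, one can find a fixed point, or decide that none exists, in time polynomial in $|U|$.*

For monotone $F$, iteration from $\varnothing$ finds the least fixed point. We therefore need Fact 1 only for rules that are not substitutable.

**Fact 2 (Schrijver, 2000).** *Let $\mathcal D\subseteq2^U$ be closed under $\cap$ and $\cup$. Suppose we know its least member and, for each $e$, its least member containing $e$, if there is one. Then a submodular function on $\mathcal D$, given by an oracle, can be minimized in polynomial time.*

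**Fact 3 (Schaefer, 1978).** *A nonempty family of sets closed under majority is the solution set of the clauses with at most two literals that hold on all its members. Also, positive 1-in-3-SAT is NP-complete.*

**Lemma 3.** *Let $F:2^U\to2^U$ be nonexpansive and $P\subseteq J\subseteq U$. In polynomial time we can find a fixed point $X$ with $X\cap J=P$, or decide that none exists. If $F$ is monotone, we find the least such $X$.*

*Proof.* The map $F'(X)=(F(X)\setminus J)\cup P$ is nonexpansive, and it is monotone if $F$ is. Every desired $X$ is a fixed point of $F'$. Compute a fixed point $Y$ of $F'$ if there is one, taking the least in the monotone case. If a desired $X$ exists, then

$$d(X,Y)\ge d(X,F(Y))=d(X,Y)+d(P,F(Y)\cap J),$$

so $F(Y)=Y$. It therefore suffices to test $Y$. ∎

## 4 Diversity Targets under Reserves

### 4.1 Reserve Rules and Their Obstructions

Every student has a *profile* in a finite set $T$, and a *category* is a subset of $T$. We say that a student belongs to a category if her profile does. Fix a family $\mathcal R$ of nonempty proper subsets of $T$, the *reserve categories*, and a family $\mathcal K$ of *target categories*. Categories may overlap arbitrarily.

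An institution has a strict priority order, a capacity $q$, and $r\le q$ reserved seats, each labelled by a category in $\mathcal R$. Let $\nu(X)$ be the largest number of reserved seats that distinct eligible members of $X$ can fill. This is the rank function of a transversal matroid. The *greedy selection* scans $X$ in priority order, keeps a student if she increases $\nu$ of the kept set, and otherwise *skips* her. We consider three rules.

- **Hard reserves.** Admit the greedy selection, then up to $q-r$ skipped students in priority order.
- **Soft reserves.** Admit the greedy selection, then up to $q-\nu(X)$ skipped students in priority order.
- **Over-and-above reserves.** Admit the best $q-r$ applicants, then the greedy selection from the remaining pool.

All three rules are regular. When $X$ grows, skipped students remain skipped, the number of places for skipped students does not increase, and the remaining pool in the third rule grows. This gives substitutability. The numbers admitted are $\min\{|X|,\nu(X)+q-r\}$, $\min\{|X|,q\}$ and $\min\{|X|,q-r\}+\nu(\text{pool})$, all monotone in $X$. With $r=0$, each rule is responsive.

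As in Csáji and Sun (2026), institution $i$ has bounds $\ell_i^K\le u_i^K$ for each $K\in\mathcal K$. If it admits $\eta$ members of $K$, its *violation* is $(\ell_i^K-\eta)^++(\eta-u_i^K)^+$. We minimize the total or the largest violation over matchings that are stable under the reserve rules. A matching with no violation is *maximally diverse*.

**Definition 5 (Obstruction).** A category $K$ *splits* a set $c$ if $c\cap K$ and $c\setminus K$ are both nonempty. It *crosses* $c$ if it splits both $c$ and $T\setminus c$. It is *sandwiched* if $c'\subsetneq K'\subsetneq c$ for some $c,c'\in\mathcal R$ and $K'\in\{K,T\setminus K\}$. We call $K$ *obstructed*

- for hard reserves, if it crosses a reserve category;
- for soft reserves, if it crosses a reserve category or is sandwiched;
- for over-and-above reserves, if it splits a reserve category.

**Theorem 1.** *Fix $T,\mathcal R,\mathcal K$ and one of the three reserve rules. Preferences, priorities, seat numbers and bounds form the input.*

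1. *If no target is obstructed, then the total violation and the largest violation can each be minimized over stable matchings in polynomial time. This remains true when the categories are part of the input.*
2. *If some target is obstructed, then deciding whether a maximally diverse stable matching exists is NP-complete, even with capacities at most two and student lists of length at most three.*

For example, reserves on disjoint demographic cells allow any targets that are unions of cells. In contrast, reserves by income together with a target for special-education students give an NP-complete problem under all three rules, when all four combinations of these attributes are possible.

Lemma 4 and Lemma 5 below reduce the two parts to the results of Section 5.

### 4.2 Proof of Theorem 1

We say that $K$ *separates* two students if exactly one belongs to $K$.

**Lemma 4.** *If $K$ is not obstructed, then in any double swap $K$ separates at most one of the pairs $\{a,a'\}$ and $\{b,b'\}$.*

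*Proof.* Consider hard or soft reserves first. Fix a maximum matching $\mu$ of $B$ to reserved seats. Draw an arc $x\to y$ if $y\in B$ holds a seat for which $x$ is eligible. Both ends of this arc belong to the category of that seat. Let $D$ be the set of students reachable from members of $B$ that $\mu$ leaves unmatched.

For $z\in\{a,b\}$, let $Q(z)$ be the set of students missed by some maximum matching of $B+z$. These are the students lying in a circuit of $B+z$. Alternating paths give

$$Q(z)=\begin{cases}D\cup\{\text{students reachable from }z\}&\text{if }\nu(B+z)=\nu(B),\\ D&\text{otherwise.}\end{cases}$$

In both cases $Q(z)$ contains $D$, and no arc leaves $Q(z)$. The one student rejected from $B+z$ is the lowest-priority skipped student. She is the lowest member of $Q(z)$, since every skipped student lies in a circuit and the lowest member of every circuit is skipped.

Suppose that $K$ separates both pairs. By symmetry, let $a'$ have lower priority than $b'$. Then $a'\notin Q(b)$, so $a'\notin D$. Hence $\nu(B+a)=\nu(B)$ and there is a path from $a$ to $a'$.

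Some arc $x\to y$ of this path is separated by $K$, so $K$ splits the category $c$ of $y$'s seat. Since $K$ does not cross $c$, the set $c$ contains $K$ or $T\setminus K$. Complementing $K$ changes neither separation nor obstruction, so assume $K\subseteq c$.

One of $b,b'$ belongs to $K$. That student has an arc to $y$ and therefore reaches $a'$, so she is outside $Q(b)$. Since $b'\in Q(b)$, we conclude that $b\in K$ and $\nu(B+b)>\nu(B)$. Under hard reserves, $b$ would then be admitted without displacing anyone, a contradiction.

Under soft reserves, let $c'$ be the category of the first seat on an augmenting path from $b$. Neither $x$ nor $y$ belongs to $c'$, since otherwise $a$ would have an augmenting path too. Thus $K$ splits $T\setminus c'$, and so it does not split $c'$. As $b$ belongs to both $c'$ and $K$, we get $c'\subseteq K\subseteq c$. The profiles of $x$ and $y$ make both inclusions strict. Hence $K$ is sandwiched, a contradiction.

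Finally, consider over-and-above reserves. If both newcomers were admitted in the first stage, they would leave the same pool for the second stage, giving $a'=b'$. So one of them, say $a$, joins the second-stage pool of $B$. All members of that pool can be seated, because $C(B)=B$. Define arcs from this seating as above. Then $a'$ is reachable from $a$. Since $K$ splits no reserve category, it separates no arc, and so it does not separate $a$ and $a'$. ∎

**Lemma 5.** *If $K$ is obstructed, then some institution with two seats and five applicants, whose cost is its violation for $\ell^K=u^K=1$, fails all three closure conditions. In each failure, sets of cost zero combine into a set of cost one.*

*Proof.* The applicants are $s_0,s_1,s_2,t_0,t_1$. Put $Z_{jk}=\{s_0,\dots,s_j,t_0,\dots,t_k\}$. We arrange that

$$C(Z_{jk})=\{s_j,t_k\},$$

and that exactly $s_1,t_1$ belong to $K'$, for some $K'\in\{K,T\setminus K\}$.

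- If $K$ crosses $c$, take $K'=K$. Put the $s_j$ in $c$ and the $t_k$ outside $c$. Use one open seat, one seat for $c$, and the priority $t_1\succ t_0\succ s_2\succ s_1\succ s_0$.
- If $K$ splits $c$ under over-and-above reserves, use the same seats and priority. Choose $t_0$ outside $c$, let $K'$ be the side not containing her, and put all other applicants in $c$.
- If $c'\subsetneq K'\subsetneq c$ under soft reserves, reserve one seat for $c$ and one for $c'$. Take $t_1\in c'$, $s_1\in K'\setminus c'$, $s_0,s_2\in c\setminus K'$ and $t_0\notin c$. Use the priority $t_0\succ s_2\succ s_1\succ s_0\succ t_1$.

In each case the rule gives the displayed choices. The distance between $Z_{jk}$ and $Z_{j'k'}$ is $|j-j'|+|k-k'|$, and so is the distance between their rejected sets. Thus all six sets are pairwise compatible.

The cost $h$ is zero on $Z_{10},Z_{01},Z_{21}$ and one on $Z_{00},Z_{11}$. The three failures are

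$$Z_{10}\cap Z_{01}=Z_{00},\qquad Z_{10}\cup Z_{01}=Z_{11},\qquad \operatorname{maj}(Z_{10},Z_{01},Z_{21})=Z_{11}.\qquad∎$$

*Proof of Theorem 1.* If $K$ is not obstructed, Lemma 4 shows that every function of the number of admitted members of $K$ satisfies (1) with equality. So does any sum of such functions over $K\in\mathcal K$. Theorem 2 therefore minimizes the total violation. It also minimizes the number of pairs $(i,K)$ whose violation exceeds a given threshold. Trying the polynomially many possible violation values minimizes the largest violation.

If $K$ is obstructed, apply the reduction of Lemma 13 to the regular type from Lemma 5. Its cost needs no shift. Every other institution in that reduction has one seat, and either has zero cost or is penalized for admitting one specified applicant out of three. To express this penalty, put only that applicant in $K$ and set $\ell^K=u^K=0$. Each student is acceptable to at most one institution with a nonzero cost function, so the profiles can be chosen independently. Make all remaining bounds vacuous. Membership in NP is immediate. ∎

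## 5 The General Classification

We now allow arbitrary consistent rules and arbitrary costs.

**Theorem 2 (Utilitarian Dichotomy).** *Let $\Gamma$ be any set of types. If every type is regular and swap-submodular, then $\mathrm{SUM}(\Gamma)$ is solvable in polynomial time. In this case the optimal stable matchings form a lattice, whose student-optimal member can be found in polynomial time. Otherwise $\mathrm{SUM}(\Gamma)$ is NP-hard.*

**Theorem 3 (Egalitarian Dichotomy).** *Let $\Gamma$ be a finite set of types. Then $\mathrm{MAX}(\Gamma)$ is solvable in polynomial time in each of the following cases:*

1. *every type is regular and $\cap$-closed;*
2. *every type is regular and $\cup$-closed;*
3. *every type is nonexpansive and majority-closed.*

*Otherwise $\mathrm{MAX}(\Gamma)$ is NP-hard.*

Both hardness results hold when students list at most three institutions and all institutions other than the copies from $\Gamma$ have one seat. Finiteness in Theorem 3 is used only to bound the number of stable sets.

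Lemmas 8 and 9 prove the algorithmic claims. Lemmas 11–13 prove hardness.

### 5.1 Structural Preliminaries

**Lemma 6.** *For a regular swap-submodular type and compatible $X,Y$,*

$$h(X\cap Y)+h(X\cup Y)\le h(X)+h(Y).$$

*Proof.* Write $X\setminus Y=\{a_1,\dots,a_m\}$ and $Y\setminus X=\{b_1,\dots,b_n\}$. Consider the grid

$$W_{jk}=(X\cap Y)\cup\{a_1,\dots,a_j,b_1,\dots,b_k\}.$$

By Lemma 1, $|R(W_{mn})\setminus R(W_{00})|=m+n$. Every step up the grid adds at most one rejected student, so every step adds exactly one.

Let $a_j'$ and $b_k'$ be the students added along the two axes. The former lie in $R(X)\setminus R(Y)$ and the latter in $R(Y)\setminus R(X)$, so all are distinct. Monotonicity and counting give

$$R(W_{jk})=R(W_{00})\cup\{a_1',\dots,a_j',b_1',\dots,b_k'\}.$$

Put $B=C(W_{j-1,k-1})$. The sets chosen at the corners of this square are

$$B,\quad B+a_j-a_j',\quad B+b_k-b_k',\quad B+a_j+b_k-a_j'-b_k'.$$

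If $a_j'=a_j$ or $b_k'=b_k$, then (1) holds for these sets with equality. Otherwise consistency shows that they come from a double swap, so (1) holds by assumption. Summing over all squares proves the lemma. ∎

The next lemma shows that responsive institutions keep their chain structure even when other institutions have complementarities.

**Lemma 7.** *A responsive rule with any cost is swap-submodular and satisfies all three closure conditions. In a market with nonexpansive rules, a responsive institution $i$ has at most $\max\{1,|E(i)|\}$ stable sets.*

*Proof.* Only the worst member of $B$ can be displaced, so there is no double swap. Apply Lemma 6 to the indicator function of each set and to its negative. For compatible $X,Y$, this gives the multiset identity

$$\{C(X\cap Y),C(X\cup Y)\}=\{C(X),C(Y)\}.$$

The first two closure conditions follow.

Write $X\sqsupseteq Y$ if $C(X)=C(X\cup Y)$ and $C(Y)=C(X\cap Y)$. Any two compatible sets are related in at least one direction. Three pairwise compatible sets can therefore be named so that $X\sqsupseteq Y\sqsupseteq Z$. Let $W$ be their majority.

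We have $C(Y)\subseteq X\cap Y\subseteq W$. Also, $C(Y)=C(Y\cup Z)$ is disjoint from $R(Y)$ and $R(Z)$, and hence from $R(W)$ by Lemma 1. Thus $C(Y)\subseteq C(W)$. Their sizes agree by Lemma 1, so $C(W)=C(Y)$. This proves majority closure.

Finally, suppose that $C(X\cap Y)$ and $C(X\cup Y)$ have the same worst student. Then the first is contained in the second, and they are equal by size. By Lemma 2, distinct stable sets thus have equal sizes and distinct worst students. ∎

### 5.2 The Algorithms

**The utilitarian algorithm.**

**Step 1: Describe the lattice.** Use Lemma 3 to find the least member of $\mathcal L$ and, for each $e$, the least member containing $e$, if there is one.

**Step 2: Minimize.** Use Fact 2 to minimize $H(X)=\sum_i g_i(C_i(X_i))$ over $\mathcal L$.

**Lemma 8.** *The algorithmic claims of Theorem 2 hold.*

*Proof.* By Lemma 2, $\mathcal L$ is closed under $\cap$ and $\cup$, and it is nonempty because $F$ is monotone. Its members are compatible at every institution. Lemmas 6 and 7 show that $H$ is submodular on $\mathcal L$, so the algorithm is correct and polynomial.

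The minimizers of a submodular function are closed under $\cap$ and $\cup$. Smaller fixed points are better for all students, so the least minimizer is student-optimal. An element $e$ belongs to it exactly when no minimizer avoids $e$. We test this by minimizing over the sublattice of members avoiding $e$. ∎

**The egalitarian algorithm.**

**Step 1: List the stable sets.** Use Lemma 3 to test whether $\mathcal L$ is empty. If it is not, use the same lemma to find all clauses with at most two literals that hold on $\mathcal L$. By Lemma 2 and Fact 3, their conjunction $\Phi$ describes $\mathcal L$.

A pair $e$ is matched exactly when $x_e\wedge\neg x_{e^+}$ holds, where $x_e$ indicates $e\in X$. Both this condition and its negation are 2-CNF formulas. We can therefore list the stable sets of $i$ by branching on its pairs and pruning with 2-SAT, in polynomial time per set.

**Step 2: Fix a threshold.** For each cost $\theta$ of a stable set, in increasing order, define

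$$\mathcal L_i=\{X\in\mathcal L:g_i(C_i(X_i))\le\theta\}.$$

We can test whether some member of $\mathcal L_i$ satisfies a given set of literals. This takes one 2-SAT call for each stable set of $i$ with cost at most $\theta$. Discard $\theta$ if some $\mathcal L_i$ is empty.

**Step 3: Find a common member.** In case 3 of Theorem 3, collect the clauses with at most two literals that hold on each $\mathcal L_i$, and solve their conjunction.

In case 1, start with $L=\varnothing$. While $L\notin\mathcal L_i$ for some $i$, replace $L$ by the intersection of all members of $\mathcal L_i$ containing it. Discard $\theta$ if there are none. Case 2 is symmetric: start from $\bar E$ and take unions of members contained in $L$. Return the first common member found.

**Lemma 9.** *In the three cases of Theorem 3, this algorithm is correct. Its running time is polynomial in the market size and the total number of stable sets, even for infinite $\Gamma$. For finite $\Gamma$ it is polynomial in the market size.*

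*Proof.* By Lemmas 2 and 7, every $\mathcal L_i$ is closed under the operation of the relevant case. In case 3, Fact 3 shows that the collected clauses describe $\bigcap_i\mathcal L_i$.

In case 1, each update is computed by asking, for every $e$, whether some member of $\mathcal L_i$ contains $L$ and avoids $e$. The updated set belongs to $\mathcal L_i$, so it is strictly larger than $L$. It remains contained in every common member. After at most $|\bar E|$ updates, we find a common member or correctly conclude that none exists. Case 2 is symmetric.

For finite $\Gamma$, each copy has a bounded number of stable sets. Lemma 7 bounds the number at responsive institutions. ∎

### 5.3 Hardness of the Remaining Cases

A *network* consists of *gates*. Each gate is an institution with its own set of applicants, called *ports*. Port $p$ has an input bit $x_p$, indicating that $p$ applies, and an output bit $\rho_p$, indicating that $p$ is rejected from the resulting application set. Every input is either constant or joined by a *wire* to an output. Each output feeds at most one wire. A *state* is an assignment of input bits that respects the constants and agrees with the outputs along all wires.

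**Lemma 10.** *Every network can be turned into a market of linear size whose stable matchings correspond bijectively to its states. Each gate receives its choice from its application set in that state. All added institutions are responsive, with one seat and zero cost, and students list at most three institutions.*

*Proof.* For each port $p$ of gate $i$, create institutions $\alpha_p,\beta_p$ and a student $s_p$ with list $\alpha_p\succ i\succ\beta_p$.

For a wire from output $p$ to input $p'$, create a relay student with list $\beta_p\succ\alpha_{p'}$. She ranks below $s_p$ at $\beta_p$ and above $s_{p'}$ at $\alpha_{p'}$. For a constant input $x_{p'}=1$, create a student who lists only $\alpha_{p'}$ and ranks above $s_{p'}$. For a constant zero, add nobody.

In a fixed point of $F$, the relay applies to $\alpha_{p'}$ exactly when $s_p$ is rejected by her gate. This happens exactly when $s_{p'}$ applies to her own gate. The fixed-point equations thus impose precisely the constants and the wire equations, and they determine all other coordinates. Apply Lemma 2. ∎

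We use four components.

**Comparator.** Take one seat and ports $1\succ2\succ3$, with $x_3=1$. On inputs $x_2=x$ and $x_1=y$, the outputs are $\rho_2=x\wedge y$ and $\rho_3=x\vee y$. Port 2 is admitted exactly when $x=1$ and $y=0$.

**Meter.** A comparator with $x_1=0$ passes $x_2$ to $\rho_3$. It admits different students for the two values of this bit, so it can charge any function of the bit.

**Test.** Route two distinct wires $x,y$ through a comparator, continuing $x$ from $\rho_2$ and $y$ from $\rho_3$. Charge a positive penalty for admitting port 2. The test is unpenalized exactly when $x\le y$, and then it changes neither bit. Hence the states in which all tests pass correspond to the original states that satisfy the tested inequalities. Two tests *tie* two wires to the same value.

**Inverter.** If a rule is not substitutable, there are $X$, $b\notin X$ and $a\in R(X)\setminus R(X+b)$. Fix all inputs except $x_b$ according to $X$. Then $\rho_a=1-x_b$. Two inverters in a ring have exactly two states, and their two wires carry complementary bits.

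**Lemma 11.** *If some rule in $\Gamma$ is not nonexpansive, then $\mathrm{SUM}(\Gamma)$ and $\mathrm{MAX}(\Gamma)$ are NP-hard.*

*Proof.* With suitable constant inputs, one input of this gate changes at least two outputs. Each of these equals the input or its negation. If an output is negated, another copy of the gate serves as an inverter and corrects it. We obtain a component with two outputs equal to its input. Feeding one back to the input gives a *source*, whose remaining output takes either value freely.

We reduce from 3-SAT. For each variable, feed two sources into a comparator, and use meters to penalize a conjunction of one and a disjunction of zero. Without a penalty, the sources represent the variable and its negation. For each clause, compute the disjunction of three new sources with two comparators, and penalize the value zero. Tie these sources to the literals of the clause.

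An unpenalized state exists exactly when the formula is satisfiable. For SUM, make each penalty exceed the sum of the cost ranges of the $\Gamma$-gates, and take the sum of their maximum costs as the bound. For MAX, shift their costs to be nonpositive and take the bound zero. ∎

**Lemma 12.** *If some type in $\Gamma$ is not substitutable, or is regular and violates (1), then $\mathrm{SUM}(\Gamma)$ is NP-hard.*

*Proof.* We reduce from computing the independence number $\alpha(G)$ of a graph. Test penalties exceed the sum of all other cost ranges. Each construction has a state passing all tests, so its optimal states pass them.

In the first case, take a ring of two inverters for each vertex $v$, with wires $x_v$ and $\bar x_v=1-x_v$. Add a meter so that the ring costs a constant minus $x_v$. Test $x_v\le\bar x_w$ for each edge $vw$. The optimum is a known constant minus $\alpha(G)$.

In the second case, take a violating double swap. Fix all inputs except $x_a,x_b$ according to $B$. Wire $\rho_{a'}$ to $x_a$ and $\rho_{b'}$ to $x_b$. All four values of $(x_a,x_b)$ give states. The cost is an affine function plus $\delta x_ax_b$, where $\delta>0$ is the amount by which (1) fails. Cancel the affine part with meters.

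For each vertex $v$, feed a meter back to itself. This gives a free bit $x_v$, for which we charge $-\delta x_v$. For each edge $vw$, take a copy of the double-swap network and tie its two wires to $x_v,x_w$. The cost is

$$\delta\Big(\sum_{vw\in E(G)}x_vx_w-\sum_v x_v\Big).$$

Deleting an endpoint of an edge inside the selected set never increases this value. Its minimum is therefore $-\delta\alpha(G)$. ∎

A substitutable rule that is not size-monotone is not nonexpansive. Lemmas 8, 11 and 12 therefore prove Theorem 2.

**Lemma 13.** *If all rules in $\Gamma$ are nonexpansive and none of the three cases of Theorem 3 applies, then $\mathrm{MAX}(\Gamma)$ is NP-hard.*

*Proof.* Call a state *admissible* if every gate has cost at most zero. We show that deciding whether an admissible state exists is NP-hard. The costs of all inverters are shifted to be nonpositive.

*Realizing a failure.* Suppose that pairwise compatible sets $X^1,\dots,X^k$ witness the failure of a closure condition. Either $k=3$ and $W$ is their majority, or the rule is regular, $k=2$ and $W$ is their intersection or union. Shift the cost so that

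$$\max_j h(X^j)=0<h(W).$$

The sets $D_j=X^j\triangle W$ are nonempty and pairwise disjoint. By Lemma 1, the sets $D_j'=R(X^j)\triangle R(W)$ are also pairwise disjoint, and $|D_j'|=|D_j|$.

Take a gate of this type and fix its inputs outside $\bigcup_jD_j$ according to $W$. Wire the outputs in $D_j'$ bijectively to the inputs in $D_j$, as follows.

- If the rule is regular, match $R(X^j)\setminus R(W)$ with $X^j\setminus W$, and $R(W)\setminus R(X^j)$ with $W\setminus X^j$. The sizes agree by Lemma 1.
- Otherwise the rule is not substitutable. Use any bijection, and insert an inverter wherever the output and the input disagree at $W$.

Now $W$ gives a state. Passing from $W$ to $X^j$ flips exactly the inputs in $D_j$ and the outputs in $D_j'$. Hence each $X^j$ gives an admissible state, while $W$ does not.

*Variables.* We need a network with two wires whose values in admissible states are exactly $(0,1)$ and $(1,0)$. If some rule is not substitutable, use a ring of two inverters.

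Otherwise all rules are regular. Some type then fails $\cap$-closure, and some type fails $\cup$-closure. Realize both failures. In each, tie together the input wires of $X^1\setminus X^2$, and separately those of $X^2\setminus X^1$. The first network permits $(1,0)$ and $(0,1)$ and excludes $(0,0)$. The second permits $(1,0)$ and $(0,1)$ and excludes $(1,1)$. Tying their corresponding wires gives the required network.

*Clauses.* Take an instance of positive 1-in-3-SAT. For each variable, use the preceding network, with wires $x,\bar x$. Since case 3 fails, some type is not majority-closed. For each clause $(x_1,x_2,x_3)$, realize this failure. Tie the input of each $p\in D_j$ to $x_j$ if $p\notin W$, and to $\bar x_j$ if $p\in W$. Also test $x_j\le\bar x_{j'}$ for all $j\ne j'$.

In an admissible state, at most one variable of the clause is true. If none were true, the gate would receive $W$, which is inadmissible. Conversely, if only $x_j$ is true, the gate receives $X^j$, which gives an admissible state. So the network has an admissible state exactly when the instance is satisfiable. ∎

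Lemmas 9, 11 and 13 prove Theorem 3.

### 5.4 Additional Properties

A rule is *acceptant* if $|C(X)|=\min\{q,|X|\}$ for some fixed $q$.

**Corollary 1.** *If an acceptant rule $C$ is not responsive, then $\mathrm{SUM}(\{(N,C,g)\})$ is NP-hard for some $g:2^N\to\{0,1\}$.*

*Proof.* If $C$ is not regular, take $g=0$. If it has a double swap at $B$, let $g$ be one on the set $B$ and zero on all other sets. Theorem 2 applies in both cases. It remains to show that an acceptant regular rule without double swaps is responsive. Dong et al. (2026, Theorem 2) give a characterization of this kind, and we include a proof for our setting.

We may assume $|N|>q\ge1$. On sets of size $q$, write $A\ge B$ if $C(A\cup B)=A$. If $A\ge B\ge D$, substitutability and acceptance give $C(A\cup B\cup D)=A$, and consistency gives $A\ge D$. So this is a partial order. Let $B$ be minimal. Every newcomer $a$ is admitted from $B+a$, since otherwise $B>B+a-b$ for $b\in B$. All newcomers displace the same student $w$.

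We claim that $w$ is rejected from every set $X\ni w$ of size $q+1$. We use induction on $|X\setminus B|$, and the case of one is settled. Otherwise choose $b\in B\setminus X$. For each $a\in X\setminus B$, induction shows that $b$ displaces $w$ from $X-a$. As there is no double swap, the student rejected from $X$ is $w$ or $a$. There are at least two choices of $a$, so she is $w$.

By substitutability and consistency, $C(X)=C(X-w)$ whenever $|X|>q$. Rank $w$ last and apply induction to $N-w$. ∎

For responsive rules, Csáji and Sun reduce the maximum to the sum by thresholding. In general, neither problem is easier than the other.

**Remark 1 (Easy sum, hard maximum).** Let a rule choose the best applicant from $s_2\succ s_1\succ s_0$ and the best from $t_2\succ t_1\succ t_0$. Let $g(A)=|A\cap\{s_1,t_1\}|$. The rule is regular and the cost is linear, so SUM is polynomial. Define $Z_{jk}$ as in Lemma 5, now with $j,k\le2$. These sets are pairwise compatible, and only $Z_{11}$ has cost two. Since

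$$Z_{11}=Z_{12}\cap Z_{21}=Z_{01}\cup Z_{10}=\operatorname{maj}(Z_{01},Z_{12},Z_{20}),$$

MAX is NP-hard.

**Remark 2 (Easy maximum, hard sum).** Fix an applicant set containing women and men, and a capacity of at least two. Admit the best $k$ women and the best $k$ men, with $k$ as large as the applications and capacity allow. A new application either causes one more rejection or reverses one rejection. This rule is nonexpansive and not substitutable. Give it a constant cost. Then MAX is polynomial, with arbitrary costs at the responsive institutions, while SUM is NP-hard.

### 5.5 Extension to Two-Sided Objectives

The utilitarian algorithm also applies when students have choice rules and costs. In such a many-to-many market, $M\subseteq E$ is stable if every agent chooses all of its pairs in $M$, and no pair $e\notin M$ is chosen from $M+e$ by both of its agents.

**Theorem 4.** *If every agent of a many-to-many market has a regular swap-submodular type, then a stable matching minimizing the sum of all agents' costs can be found in polynomial time.*

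*Proof.* Let $R_I$ and $R_S$ collect the rejections of the two sides. Put $Y(X)=E\setminus R_I(X)$ and $G(X)=E\setminus R_S(Y(X))$. By Fleiner (2003), the stable matchings are exactly the sets $X\cap Y(X)$ with $G(X)=X$. In such a matching, institutions receive their choices from $X$ and students receive their choices from $Y(X)$.

The map $G$ is monotone and nonexpansive. For fixed points $X,X'$,

$$d(X,X')=d(G(X),G(X'))\le d(Y(X),Y(X'))\le d(X,X').$$

Thus $X,X'$ are compatible at every institution, and $Y(X),Y(X')$ are compatible at every student. By Lemma 1, $Y$ exchanges unions and intersections of fixed points, and the fixed points are closed under both operations. Lemma 6 makes every agent's cost submodular on this lattice. Apply Lemma 3 and Fact 2. ∎

## 6 Conclusions

Arbitrary objectives are tractable under responsive priorities because only one admitted student can be displaced at a time. For other substitutable, size-monotone rules, the complexity of the sum is decided by how the cost treats two independent displacements. The maximum has a different boundary, which includes some complementarities. For the three reserve rules studied here, a designer can tell which side of the boundary a policy lies on by comparing its reserve categories with its target categories.

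Our results assume strict student preferences and costs that each depend on one agent's assignment. For infinite lists of types, the egalitarian algorithm is polynomial in the number of stable sets, which may be exponential. Classifying succinctly described infinite lists remains open.
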